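# The Price of Changing the Mirror Map in Variance Reduction: Tight Bounds for Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SVRAMD algorithm runs the SVRG gradient estimator inside mirror descent and lets the mirror map change at every step. We determine what this freedom costs on regularized sums of $n$ smooth convex functions with condition number $\kappa$. With a fixed Euclidean map, $O(n+\kappa)$ gradients halve the error. With arbitrary maps, the known bound is $O(n+n^{2/3}\kappa)$. We prove that if well-conditioned maps change at average rate $\rho$ per step, then the best constant tuning with mini-batch size $b$ has worst-case complexity $\widetilde\Theta(n+\kappa(b+\rho n/b))$. For unrestricted changes and $\kappa\ge\sqrt n$, the optimal complexity is $\Theta(\sqrt n\,\kappa\log(1/\epsilon))$, with no logarithmic gap. The lower bound comes from a strongly convex quadratic on a half-plane. On it, SVRAMD diverges exponentially under a schedule of three quadratic mirror maps that is fixed before any sample is drawn.

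## 1 Introduction

We consider the composite problem
$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),$$
with $L$-smooth convex components $f_i$ and a closed convex regularizer $h$, which may encode constraints. Suppose that $F$ is $\mu$-strongly convex, and let $\kappa=L/\mu$. Then SVRG (Johnson and Zhang, 2013) and its proximal version (Xiao and Zhang, 2014) reach accuracy $\epsilon$ with $O((n+\kappa)\log\frac1\epsilon)$ component gradients. Both analyses measure distances in one fixed metric.

Preconditioned and self-adaptive methods change their metric as they run. Li, Wang, Zhang and Cheng (2020) cover such methods with one framework, SVRAMD, in which each inner step may use a new strongly convex proximal function (mirror map). Under a Polyak–Łojasiewicz (P-L) condition, with exact snapshot gradients and $\kappa\ge\sqrt n$, their Theorem 4 gives the complexity
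$$O\Big(\kappa\Big(b+\frac n{\sqrt b}\Big)\log\frac1\epsilon\Big).$$
This is also the bound for the fixed-metric method ProxSVRG+ (Li and Li, 2018), which suggests that adaptivity is free. However, neither bound uses convexity of the components, and their best value $n^{2/3}\kappa$ is far above $n+\kappa$.

This leads to our question: *how much of the $n+\kappa$ rate survives when the proximal functions change?* We answer it for every mini-batch size and every rate of change. Our contributions are as follows.

1. We prove that an epoch of SVRAMD achieves a constant fraction of the decrease of an exact proximal point step, provided that the total change of the proximal functions within the epoch is at most of order $b/(\alpha L)$, up to an additive logarithm. Here $\alpha$ is the step size. For convex components and well-conditioned proximal functions, this improves $n/\sqrt b$ to $n/b$ and $n^{2/3}\kappa$ to $\sqrt n\,\kappa$.

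2. We show that this threshold has the right order. Above it, SVRAMD can diverge exponentially on a two-dimensional strongly convex quadratic program. The proximal functions in the example do not depend on the samples, and averaging the inner iterates does not help.

3. We obtain matching complexity bounds. If the proximal functions change at rate $\rho$, then the best mini-batch size is of order $1+\sqrt{\rho n}$ and the resulting complexity is $\widetilde\Theta(n+\kappa+\sqrt{\rho n}\,\kappa)$. Adaptivity therefore has a polynomial cost in the worst case.

## 2 Additional Related Work

### 2.1 Variance Reduction with Variable Metrics

Moritz et al. (2016) and Gower et al. (2016) combine SVRG with changing quasi-Newton matrices when $h=0$. For uniformly conditioned matrices, their analyses give $O((n+\kappa^2)\log\frac1\epsilon)$. Dubois-Taine et al. (2021) use AdaGrad, whose metric is monotone, in the inner loop.

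Recursive estimators of SARAH/SPIDER type attain $\widetilde O(n+\sqrt n\,\kappa)$ under the P-L condition (see Li and Li, 2022), and they have variable-metric versions (Fort and Moulines, 2023). Our upper bound is for the plain SVRG estimator, and it decreases to $\widetilde O(n+\kappa)$ as the metric slows down.

Oracle lower bounds for nonconvex and P-L sums, such as those of Peng et al. (2026), do not imply our lower bound. Strongly convex sums of convex functions can be solved with $\widetilde O(n+\sqrt{n\kappa})$ gradients (Allen-Zhu, 2017), so the obstruction has to come from the algorithm.

### 2.2 Time-Varying Proximal Functions

Combettes and Vũ (2014) analyze deterministic variable-metric splitting under a summability condition on the changes of the metric. Without variance reduction, convergence with small batches is known for a fixed mirror map (Fatkhullin and He, 2024) and for the monotone metrics of AMSGrad (Alacaoglu et al., 2020). An and Huo (2026) study how fast a preconditioner must stabilize to preserve the Polyak–Ruppert central limit theorem.

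Our proofs build on several known ideas. We apply the variance bound of Xiao and Zhang (2014) at a proximal point of the snapshot. We use the moving comparator introduced for last-iterate bounds by Zamani and Glineur (2023) and developed by Liu and Zhou (2024). Our example suppresses rare large gradients, as does the counterexample to Adam by Reddi et al. (2018). In their example the preconditioner reacts to the sample, whereas in ours a constraint does the suppressing. The periodic switching resembles a flashing ratchet in physics (Reimann, 2002).

## 3 Problem Setup and Notations

### 3.1 Notations

The norm is Euclidean, $a\wedge b=\min(a,b)$, and $a_+=\max(a,0)$. We write $F^*=\inf F$ and $\Delta_F=F(x_1)-F^*$. The average of the components indexed by a set $I$ is $f_I$. The proximal function of inner step $k$ is $\psi_k$, and its Bregman divergence is
$$B_k(x,y)=\psi_k(x)-\psi_k(y)-\langle\nabla\psi_k(y),x-y\rangle .$$
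Inner steps are numbered consecutively through all epochs. When we discuss a single epoch, we renumber its steps $1,\dots,K$.

Constants in $O,\Omega,\Theta$ depend only on the number $M$ below. A tilde also hides logarithms of $n$ and $1/\epsilon$.

### 3.2 Assumptions on the Proximal Functions

**Assumption 1.** Each $\psi_k:\mathbb R^d\to\mathbb R$ is $1$-strongly convex and $M$-smooth. It may be any function of the mini-batches drawn up to and including step $k$.

A strong convexity modulus $m\neq1$ is absorbed by dividing both $\psi_k$ and the step size by $m$. The upper bound $M$ is not assumed by Li et al. (2020). It restricts our upper bound and strengthens our lower bound.

**Assumption 2 (drift rate $\rho$).** There are deterministic numbers $\rho_k\ge0$ such that $B_k\le e^{\rho_k}B_{k-1}$ pointwise, and any $j$ consecutive $\rho_k$ sum to at most $\rho j+\log M$.

*Example 1.* Every sequence that satisfies Assumption 1 has drift rate $\rho=\log M$. This is the unrestricted case.

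*Example 2.* A preconditioner that is refreshed once every $N$ steps has drift rate $(\log M)/N$.

*Example 3.* Consider RMSProp with decay $\beta_2$, with the squared gradient entries and the initial accumulator clipped to $[1,M^2]$. It has drift rate $(1-\beta_2)M^2/2$.

### 3.3 Assumptions on the Objective

**Assumption 3.** Each $f_i$ is convex and $L$-smooth, $h$ is proper, closed and convex, $F^*$ is finite, and $x_1\in\operatorname{dom}h$.

**Assumption 4 (P-L condition).** For every $x$ and every $\zeta\in\partial F(x)$, we have $\|\zeta\|^2\ge2\mu(F(x)-F^*)$.

Assumption 4 follows from $\mu$-strong convexity. It also follows from the generalized P-L condition of Li et al. (2020, Definition 2). That condition is the same inequality for $g_X=(x-x^+)/\alpha$, where $x^+$ is the full-gradient mirror step from $x$. Monotonicity of $\partial h$ and $1$-strong convexity of $\psi_k$ give $\|g_X\|\le\|\zeta\|$, which proves the implication.

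### 3.4 Comparison Measure

An epoch of $K$ steps costs $n+2bK$ calls to the stochastic first-order oracle (SFO). Fix $n,L,\mu,M,\rho$ and $\epsilon\in(0,\frac12]$.

**Definition 1.** The SFO complexity $\mathcal C(b)$ is the least value of $T(n+2bK)$ over all step sizes $\alpha>0$, epoch lengths $K$ and epoch counts $T$ for which Algorithm 1 guarantees
$$\mathbb E F(x_{T+1})-F^*\le\epsilon\Delta_F$$
for all problems and proximal functions that satisfy Assumptions 1–4.

**Table 1.** SFO complexity for $\kappa\ge\sqrt n$, with the factor $\log\frac1\epsilon$ omitted. The first row assumes strong convexity. The second does not need convex components. The last assumes $\rho n\ge\log^2n$ and $\kappa\ge\sqrt{n/\rho}$.

| Result | Proximal functions | Mini-batch size $b$ | Best $b$ |
|---|---|---|---|
| Xiao and Zhang (2014) | fixed Euclidean | $O(n+\kappa b)$ | $O(n+\kappa)$ |
| Li et al. (2020) | unrestricted drift | $O(\kappa(b+n/\sqrt b))$ | $O(n^{2/3}\kappa)$ |
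| Corollary 1 | unrestricted drift | $\Theta(\kappa(b+n/b))$ | $\Theta(\sqrt n\,\kappa)$ |
| Corollary 1 | drift rate $\rho$ | $\Theta(\kappa(b+\rho n/b))$ | $\Theta(\sqrt{\rho n}\,\kappa)$ |

## 4 Algorithm and Convergence

Section 4.1 recalls the algorithm. Sections 4.2 and 4.3 treat the two sides of the stability threshold, and Section 4.4 derives the complexity.

### 4.1 The SVRAMD Algorithm

We study Algorithm 2 of Li et al. (2020) with exact snapshot gradients. As in their theorems, $\alpha$, $b$ and $K$ are constant.

> **Algorithm 1 (SVRAMD).** For $t=1,\dots,T$:
>
> 1. Compute $\nabla f(x_t)$ and set $y_1=x_t$.
> 2. For $k=1,\dots,K$, draw a fresh uniform subset $I_k\subseteq\{1,\dots,n\}$ of size $b$, and set
> $$v_k=\nabla f_{I_k}(y_k)-\nabla f_{I_k}(x_t)+\nabla f(x_t),$$
> $$y_{k+1}=\operatorname*{argmin}_y\{\alpha\langle v_k,y\rangle+\alpha h(y)+B_k(y,y_k)\}.$$
> 3. Set $x_{t+1}=y_{K+1}$.

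### 4.2 Convergence below the Threshold

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Consider an epoch with snapshot $x_t$ in which $\sum_{k=2}^K\rho_k\le V$, and suppose that*
$$\alpha L\le\frac12,\qquad \alpha L\,(1+\log K+V)\le\frac{b}{2^{16}M}.\tag{1}$$
*Let $\hat x_t$ minimize $F(y)+\|y-x_t\|^2/(8\alpha K)$. Then, conditionally on the earlier epochs,*
$$\mathbb EF(x_{t+1})\le F(x_t)-\frac{F(x_t)-F(\hat x_t)}{2^{10}M}.\tag{2}$$
*If Assumption 4 also holds, then*
$$\mathbb EF(x_{t+1})-F^*\le\Big(1-\frac1{2^{10}M}\cdot\frac{8\alpha K\mu}{1+8\alpha K\mu}\Big)\big(F(x_t)-F^*\big).\tag{3}$$

**Remarks.** Appendix A contains the proof. For unrestricted drift and $\alpha$ of order $1/L$, condition (1) allows epochs of length $\Theta(b)$. The analysis of Li et al. (2020) uses length $\Theta(\sqrt b)$.

The usual convex analysis bounds the variance of $v_k$ by the whole optimality gap. This is too large when an epoch closes only a small part of that gap. We bound the variance by $F(x_t)-F(\hat x_t)$, which is the progress available within the epoch.

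### 4.3 Divergence above the Threshold

From now on let $M\ge10^4$ and $0<\rho\le\log M$, and put $C_M=2\cdot10^5\log M$. We have not optimized any constants.

**Theorem 2.** *Let $0<\alpha\le2/L$, and suppose that*
$$\rho\,(\alpha LK\wedge\kappa\wedge n)\ge C_M\,b.\tag{4}$$
*Then there are a problem in $\mathbb R^2$ with $\Delta_F>0$ and a deterministic sequence of proximal functions, satisfying Assumptions 1–4, with the following properties.*

1. *$F$ is a $\mu$-strongly convex quadratic restricted to a half-plane. The proximal functions take three values, all quadratic.*
2. *Let $p=4\exp(-400\,b/(\alpha L))$. For every $T$, with probability at least $(1-p)^T$,*
$$F(x_{t+1})-F^*\ge4^t\Delta_F\qquad\text{for all }t\le T.$$
*In particular, $\mathbb EF(x_{T+1})-F^*\ge3^T\Delta_F$.*

*The same holds if $x_{t+1}$ is instead the average of $y_2,\dots,y_{K+1}$.*

**Remarks.** The proof is in Appendix B. The drift allowed in one epoch is about $V=\rho K$. So when $\rho(\kappa\wedge n)\ge C_Mb$, conditions (1) and (4) place the threshold at $\alpha LV/b=\Theta(1)$, apart from the logarithm in (1).

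In the example, only a few components have curvature. Most steps therefore use the stale gradient $\nabla f(x_t)$, and rare large corrections keep the estimator unbiased. Under one metric, the stale gradient moves the iterate forward and away from the boundary. Under a second metric, the regularizer returns it toward the boundary without undoing the forward motion. A correction tries to reverse the first movement, but the boundary blocks most of it. The iterate thus overshoots the minimizer. The next epoch uses the reflected metric and overshoots further in the other direction.

Appendix B.4 shows that the example satisfies the generalized P-L condition of Li et al. (2020). It also gives variants with bounded variance and with diagonal metrics.

### 4.4 The Tight SFO Complexity

**Theorem 3.** *Let $\kappa\ge4$. For every $1\le b\le n$,*
$$\mathcal C(b)=O\Big(\Big(n+\kappa\Big(b+\frac{\rho n}b+\log n\Big)\Big)\log\frac1\epsilon\Big),\qquad \mathcal C(b)=\Omega\Big(n+\kappa b\log\frac1\epsilon\Big).$$
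*If $\rho\kappa\ge C_Mb$, then also*
$$\mathcal C(b)=\Omega\Big(\frac{\kappa\rho n}{b}\log\frac1\epsilon\Big).$$

**Remarks.** See Appendix C for the proof. If $\rho\kappa<C_Mb$, then $\kappa\rho n/b=O(n)$. Hence $\mathcal C(b)=\widetilde\Theta(n+\kappa(b+\rho n/b))$ in all cases. For ill-conditioned problems the logarithmic gaps disappear.

**Corollary 1.** *Suppose in addition that $n\ge3$, $\rho n\ge\log^2n$ and $\kappa\ge\sqrt{n/\rho}$. Then for every $1\le b\le n$,*
$$\mathcal C(b)=\Theta\Big(\kappa\Big(b+\frac{\rho n}b\Big)\log\frac1\epsilon\Big),\qquad\text{and}\qquad\min_b\mathcal C(b)=\Theta\Big(\sqrt{\rho n}\,\kappa\log\frac1\epsilon\Big).$$

**Remarks.** With unrestricted drift, the corollary covers the regime $\kappa\ge\sqrt n$ of Li et al. (2020). For convex components and well-conditioned proximal functions, their exponent $2/3$ can thus be lowered to $1/2$ and no further. For instance, take $\kappa=n$. Halving the error costs $O(n)$ gradients with a fixed metric and $\Theta(n^{3/2})$ with changing metrics, while the earlier bound was $O(n^{5/3})$. At this condition number, the fixed-metric rate survives up to logarithms exactly when $\rho=\widetilde O(1/n)$.

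## 5 Conclusions

On convex finite sums, the worst-case stability of SVRAMD is governed by $\alpha LV/b$, where $V$ is the drift within an epoch. This gives the tight complexity $\widetilde\Theta(n+\kappa+\sqrt{\rho n}\,\kappa)$.

The lower bound concerns constant parameters and the worst sequence of proximal functions. It does not assert that a particular rule, such as AdaGrad, diverges. We leave open whether varying $\alpha$, $b$ or $K$ between epochs can improve the bound, and what happens when $M$ is close to $1$.

# Appendix

## A Convergence of SVRAMD below the Threshold

Condition on the earlier epochs, and write
$$x=x_t,\qquad\tau=4\alpha K,\qquad\Phi(y)=F(y)+\frac{\|y-x\|^2}{2\tau},\qquad\hat x=\operatorname{argmin}\Phi,\qquad\delta=F(x)-F(\hat x),$$
$$\xi_k=v_k-\nabla f(y_k),\qquad s^2=\max_{k\le K}\mathbb E\|\xi_k\|^2,\qquad W=1+\log K+V.$$
An epoch has finitely many outcomes, so all expectations are finite. Since $(x-\hat x)/\tau\in\partial F(\hat x)$, convexity gives
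$$\delta\ge\|x-\hat x\|^2/\tau.\tag{5}$$

### A.1 Auxiliary Lemmas

**Lemma 1.** *If $q\in\operatorname{dom}h$ is determined before $I_k$ is drawn, then*
$$\mathbb E\Big[F(y_{k+1})+\frac{B_k(q,y_{k+1})}\alpha\Big]\le\mathbb E\Big[F(q)+\frac{B_k(q,y_k)}\alpha\Big]+\alpha s^2 .$$

**Proof.** Optimality of $y_{k+1}$ and the three-point identity give
$$\langle v_k,y_{k+1}-q\rangle+h(y_{k+1})-h(q)\le\frac{B_k(q,y_k)-B_k(q,y_{k+1})-B_k(y_{k+1},y_k)}\alpha .$$
Convexity and smoothness of $f$ give
$$f(y_{k+1})-f(q)\le\langle\nabla f(y_k),y_{k+1}-q\rangle+\tfrac L2\|y_{k+1}-y_k\|^2 .$$
Add the two inequalities. By strong convexity of $\psi_k$ and $\alpha L\le\frac12$, the terms that do not appear in the lemma total at most
$$\langle\xi_k,q-y_{k+1}\rangle-\frac{\|y_{k+1}-y_k\|^2}{4\alpha}\le\langle\xi_k,q-y_k\rangle+\alpha\|\xi_k\|^2 .$$
The last inner product has mean zero, even if $\psi_k$ depends on $I_k$. ∎

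**Lemma 2.** *For $k\le K$, we have $\mathbb E\|\xi_k\|^2\le\frac{4L}b\big(\mathbb E\Phi(y_k)-F(x)+2\delta\big)$.*

**Proof.** This is the argument of Xiao and Zhang (2014), applied to $\Phi$. For $y\in\operatorname{dom}h$,
$$\frac1n\sum_i\|\nabla f_i(y)-\nabla f_i(\hat x)\|^2\le2L\big[f(y)-f(\hat x)-\langle\nabla f(\hat x),y-\hat x\rangle\big]\le2L\big[\Phi(y)-\Phi(\hat x)\big].$$
The first inequality holds for convex $L$-smooth functions. The second holds because $-\nabla f(\hat x)$ is a subgradient of $\Phi-f$ at $\hat x$. Therefore
$$\mathbb E\|\xi_k\|^2\le\frac1{bn}\sum_i\mathbb E\|\nabla f_i(y_k)-\nabla f_i(x)\|^2\le\frac{4L}b\big[\mathbb E\Phi(y_k)+\Phi(x)-2\Phi(\hat x)\big].$$
Now use $\Phi(x)=F(x)$ and $\Phi(\hat x)\ge F(\hat x)$. ∎

**Lemma 3.** *For each $j\le K$ there are deterministic $\theta_1,\dots,\theta_j\in[1/K,1]$ with $\theta_j=1$ and $\sum_k\theta_k\le4W$ such that*
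$$e^{\rho_k}\theta_k\Big(1+\frac{\theta_k}4\Big)(1-\theta_{k-1})=\theta_{k-1}\Big(1-\frac{\theta_{k-1}}2\Big),\qquad2\le k\le j.\tag{6}$$

**Proof.** Work backward from $\theta_j=1$. By the intermediate value theorem, (6) has a root $\theta_{k-1}\in(0,1)$. It satisfies $\theta_k(1-\theta_{k-1})\le\theta_{k-1}$, that is, $1/\theta_{k-1}\le1/\theta_k+1$. Hence every weight is at least $1/K$.

Take logarithms in (6) and use $\log\frac{1-\theta/2}{1-\theta}\ge\frac\theta2$. This gives
$$\frac{\theta_{k-1}}2\le\log\frac{\theta_k}{\theta_{k-1}}+\frac{\theta_k}4+\rho_k .$$
Summing over $k$ shows that $S=\sum_k\theta_k$ satisfies $(S-1)/2\le\log K+S/4+V$. So $S\le4W$. ∎

**Lemma 4.** *For every $j\le K$,*
$$\mathbb E\Phi(y_{j+1})\le F(x)+4W\alpha s^2.\tag{7}$$
*Moreover,*
$$\mathbb EF(y_{K+1})\le F(x)-\frac\delta{512M}+4W\alpha s^2.\tag{8}$$

**Proof.** Fix $j$ and take the weights of Lemma 3. Fix $g\in[0,\frac14]$ and let $\gamma=g/K$. We use a comparator that follows the iterates and is also pulled toward $\hat x$:
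$$p_0=x,\qquad d_k=\hat x-p_{k-1},\qquad q_k=p_{k-1}+\gamma d_k,\qquad p_k=q_k+\theta_k(y_{k+1}-q_k).$$
The point $q_k$ is determined before $I_k$ is drawn, and $p_j=y_{j+1}$. Put $A_k=B_k(q_k,y_{k+1})$ and $A_0=\theta_0=0$. Multiply Lemma 1 by $\theta_k$ and use convexity of $F$ at $p_k$ and at $q_k$:
$$\mathbb E\Big[F(p_k)-F(\hat x)+\frac{\theta_k}\alpha A_k\Big]\le\mathbb E\Big[(1-\gamma)\big(F(p_{k-1})-F(\hat x)\big)+\frac{\theta_k}\alpha B_k(q_k,y_k)\Big]+\theta_k\alpha s^2.\tag{9}$$

We next bound $B_k(q_k,y_k)$. Convexity and smoothness of $\psi_k$ give $\|\nabla\psi_k(p)-\nabla\psi_k(y)\|^2\le2MB_k(p,y)$. Hence, for $0<\varepsilon\le1$,
$$\begin{aligned}B_k(p+d,y)&\le B_k(p,y)+\langle\nabla\psi_k(p)-\nabla\psi_k(y),d\rangle+\tfrac M2\|d\|^2\\&\le(1+\varepsilon)B_k(p,y)+\tfrac M\varepsilon\|d\|^2 .\end{aligned}$$
We have $B_1(p_0,y_1)=0$. For $k\ge2$, Assumption 2 and convexity of $B_{k-1}(\cdot,y_k)$ give
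$$B_k(p_{k-1},y_k)\le e^{\rho_k}(1-\theta_{k-1})A_{k-1}.$$
Taking $\varepsilon=\theta_k/4$ and using (6), we obtain
$$\theta_kB_k(q_k,y_k)\le\theta_{k-1}\Big(1-\frac{\theta_{k-1}}2\Big)A_{k-1}+4M\gamma^2\|d_k\|^2.\tag{10}$$

Define
$$\mathcal L_k=\mathbb E\Big[F(p_k)-F(\hat x)+\frac{\theta_k}\alpha\Big(1-\frac{\theta_k}4\Big)A_k\Big],$$
so that $\mathcal L_0=\delta$. For $k\ge1$ we have $\gamma\le\theta_k/4$, and hence $1-\theta_k/2\le(1-\gamma)(1-\theta_k/4)$. Strong convexity gives $\theta_k^2A_k\ge\frac12\|p_k-q_k\|^2$. Thus (9) and (10) imply
$$\mathcal L_k\le(1-\gamma)\mathcal L_{k-1}-\frac{\mathbb E\|p_k-q_k\|^2}{8\alpha}+\frac{4M\gamma^2}\alpha\mathbb E\|d_k\|^2+\theta_k\alpha s^2.\tag{11}$$

Let $P=\sum_{k\le j}\mathbb E\|p_k-q_k\|^2$. Since $d_{k+1}=(1-\gamma)d_k-(p_k-q_k)$, the Cauchy–Schwarz inequality and (5) give
$$\mathbb E\|d_k\|^2\le2\|\hat x-x\|^2+2KP\le8\alpha K\delta+2KP .$$
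Unroll (11), using $1-g\le(1-\gamma)^i\le1$ for $0\le i\le K$:
$$\mathbb EF(y_{j+1})-F(\hat x)+\Big(\frac{1-g}8-8Mg^2\Big)\frac P\alpha\le\big((1-\gamma)^j+32Mg^2\big)\delta+4W\alpha s^2.\tag{12}$$

First take $g=0$. Then $y_{j+1}-x=\sum_k(p_k-q_k)$, so $\mathbb E\|y_{j+1}-x\|^2\le KP$, and (12) gives (7).

Next take $j=K$ and $g=1/(128M)$. The coefficient of $P$ is positive, $(1-\gamma)^K\le1-g/2$, and $32Mg^2=g/4$. So (12) gives (8). ∎

### A.2 Main Proof

**Proof of Theorem 1.** Lemma 2, inequality (7) and $\Phi(y_1)=F(x)$ give
$$s^2\le\frac{16\alpha LW}b\,s^2+\frac{8L\delta}b .$$
By (1), this implies $s^2\le16L\delta/b$, and then $4W\alpha s^2\le\delta/(2^{10}M)$. Substituting in (8) proves (2).

Now apply Assumption 4 to the subgradient $(x-\hat x)/\tau$ at $\hat x$. With (5), it gives
$$\delta\ge2\tau\mu\,(F(\hat x)-F^*)=8\alpha K\mu\,(F(x)-F^*-\delta).$$
Solving for $\delta$ and substituting in (2) proves (3). ∎

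## B Divergence of SVRAMD above the Threshold

### B.1 The Construction

Set $\eta=\alpha/3$, $Q=1536$, and
$$N=\Big\lceil\frac{\log M}\rho\Big\rceil,\quad J=\Big\lfloor\frac{K\wedge(\alpha\mu)^{-1}}{8N}\Big\rfloor,\quad n_0=\Big\lfloor\frac n{8Nb}\Big\rfloor,\quad\lambda=\frac{192}{NJ\eta},\quad\ell=\frac{n\lambda}{n_0}.$$
Since $N\le2(\log M)/\rho$, condition (4) gives $n\ge8Nb$ and
$$J\ge\frac{12500\,b}{\alpha L}-1\ge\frac{10^4\,b}{\alpha L}\ge5000 .$$
It follows that
$$K\ge8NJ,\qquad\frac1{16Nb}\le\frac{n_0}n\le\frac1{8Nb},\qquad\mu\le\lambda\le\frac1{\eta N},\qquad\ell\le\frac{9216\,b}{J\alpha}\le L.\tag{13}$$

*The problem.* Write the points of $\mathbb R^2$ as $(u,z)$, and call an index $i$ *heavy* if $i\le n_0$. Let
$$f_i(u,z)=\begin{cases}\ell u^2/2,&i\text{ heavy},\\0,&\text{otherwise},\end{cases}\qquad h(u,z)=\begin{cases}z^2/(2\eta N),&z\ge0,\\+\infty,&z<0.\end{cases}$$
On the half-plane $z\ge0$ we have $F=\lambda u^2/2+z^2/(2\eta N)$. By (13), $F$ is $\mu$-strongly convex and Assumptions 3 and 4 hold, with $F^*=0$. We start from $x_1=(-1,0)$.

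*The proximal functions.* For $c\in\{-1,0,1\}$, let
$$\psi^{(c)}(u,z)=\tfrac32\big[Q(u-cz)^2+z^2\big].$$
Assumption 1 holds because $u^2+z^2\le2(u-cz)^2+3z^2$ and $3(2Q+1)<10^4$.

Split each epoch into *cycles* of $2N$ steps, followed by fewer than $2N$ leftover steps. In the first half of each cycle, use $c=1$ in odd epochs and $c=-1$ in even epochs. At all other steps, use $c=0$. Switches are at least $N$ steps apart, and each has drift at most $\log M$. So Assumption 2 holds.

*The update.* Only the $u$-component of $v_k$ is nonzero, and we denote it by $v_k$ as well. In the variables $(u-c_kz,\,z)$ the mirror step separates, and it reads
$$z_{k+1}=\frac{(z_k-c_k\eta v_k)_+}{1+1/N},\qquad u_{k+1}=u_k-\frac{\eta v_k}Q+c_k(z_{k+1}-z_k).\tag{14}$$

### B.2 Auxiliary Lemmas

Consider an odd epoch, so that $c_k\in\{0,1\}$. Suppose that its snapshot $(u_1,z_1)$ satisfies
$$u_1=-U<0,\qquad0\le z_1\le Z,\qquad\text{where }Z:=N\eta\lambda U=\frac{192\,U}J\le U.\tag{15}$$
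Let $X_k$ be the number of heavy indices in $I_k$, and define
$$\beta_k=\frac{\eta\ell X_k}b\in[0,1],\qquad r_k=u_k-u_1,\qquad w_k=r_k+Z-z_k .$$
The SVRG estimator is then given by
$$-\eta v_k=Z/N-\beta_kr_k.\tag{16}$$

**Lemma 5.** *For every outcome of the sampling, $0\le z_k\le Z$ and $w_k\ge0$ throughout the epoch. Moreover,*
$$w_{k+1}\ge(1-\beta_k/Q)\,w_k+G_k,\qquad\text{where }G_k:=(1-c_k)(z_k-z_{k+1})\ge0.\tag{17}$$

**Proof.** The bounds hold for $k=1$ by (15). Suppose that they hold at step $k$. Then $-(Z-z_k)\le r_k\le w_k$.

If $c_k=0$, then $0\le z_{k+1}\le z_k$, so $G_k\ge0$. If $c_k=1$, then $G_k=0$ and
$$z_k-\eta v_k\le z_k+Z/N+\beta_k(Z-z_k)\le(1+1/N)Z,$$
so again $0\le z_{k+1}\le Z$.

By (14) and (16),
$$w_{k+1}=w_k+\frac{Z/N-\beta_kr_k}Q+G_k .$$
Since $r_k\le w_k$, this gives (17). In particular $w_{k+1}\ge0$. ∎

**Lemma 6.** *If no heavy index is drawn during a cycle, then the $G_k$ of that cycle sum to at least $Z/4$.*

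**Proof.** In the first half of the cycle, $Z-z_{k+1}=(Z-z_k)/(1+1/N)$. Since $(1+1/N)^N\ge2$, this half ends with $z\ge Z/2$. In the second half, $z_{k+1}=z_k/(1+1/N)$, so $z$ loses at least half of its value. This loss is the sum of the $G_k$. ∎

**Lemma 7.** *If $2NJ<k\le K+1$, then $w_k\ge8U$ with probability at least $1-e^{-J/24}$.*

**Proof.** Consider the window of steps $k-2NJ,\dots,k-1$, and let $X$ be the number of heavy draws in it. By (13), its mean $\nu=2NJbn_0/n$ lies in $[J/8,J/4]$.

The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). So the binomial Chernoff bound applies, and
$$\Pr(X>2\nu)\le e^{-\nu/3}\le e^{-J/24}.$$

Suppose that $X\le2\nu$. The window contains at least $J-1$ complete cycles, and at most $J/2$ of them contain a heavy draw. Hence Lemma 6 applies to at least $J/3$ cycles. Also, summing over the window,
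$$\sum_i\beta_i\le\frac{2\eta\ell\nu}b=4NJ\eta\lambda=\frac Q2,$$
and therefore $\prod_i(1-\beta_i/Q)\ge\frac12$. Unrolling (17) over the window gives
$$w_k\ge\frac12\cdot\frac J3\cdot\frac Z4=8U.\qquad∎$$

### B.3 Main Proof

**Proof of Theorem 2.** Consider an odd epoch that satisfies (15). Let $(u',z')$ be the next snapshot, and put $w'=u'+U+Z-z'$. We claim that $w'\ge4U$ with probability at least $1-4e^{-J/24}\ge1-p$.

For the last iterate, this follows from Lemma 7. For the average, $w'$ is the mean of $w_2,\dots,w_{K+1}$, which are all nonnegative. Since $K\ge8NJ$, Lemma 7 applies to at least $3K/4$ of them. By Markov's inequality, the probability that more than $K/4$ of these fall below $8U$ is at most $4e^{-J/24}$. Outside this event, at least half of the $w_k$ are at least $8U$. This proves the claim.

If $w'\ge4U$, then
$$u'\ge w'-U-Z\ge2U,\qquad0\le z'\le Z\le N\eta\lambda u' .$$
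The reflection $(u,c)\mapsto(-u,-c)$ preserves the problem and the update (14). It turns the next epoch into an odd epoch that satisfies (15) with $U$ replaced by $u'$.

The first epoch satisfies (15). By induction, with probability at least $(1-p)^T$, the value $|u|$ at least doubles in each of the first $T$ epochs. Since $F\ge\lambda u^2/2$ and $\Delta_F=\lambda/2$, this gives $F(x_{t+1})\ge4^t\Delta_F$ for all $t\le T$. The bound in expectation follows from $F\ge0$ and $4(1-p)\ge3$. ∎

### B.4 Further Properties of the Example

*Generalized P-L condition.* Let $x^+=x-\alpha g_X$ be a full-gradient step from a feasible point $x$. Its optimality condition gives a subgradient of $F$ at $x^+$ of norm at most $(M+2)\|g_X\|$. On its domain, $F$ is a quadratic form with Hessian at most $(3/\alpha)I$. Hence
$$F(x)\le2F(x^+)+3\alpha\|g_X\|^2\le\frac{(M+2)^2+6}\mu\,\|g_X\|^2 .$$
So Definition 2 of Li et al. (2020) holds on the feasible set, with a constant $\Omega(\mu)$.

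*Bounded variance.* Change the second derivative in $u$ of every $f_i$ to $\lambda$ for $|u|>R$. This leaves $f$ unchanged and makes $\nabla f_i-\nabla f$ bounded. For any given $T$, it leaves the first $T$ epochs unchanged once $R$ is large enough.

*Diagonal metrics.* For each $c$, choose positive weights $\omega_{-2},\dots,\omega_2$ with sum $Q$ and weighted mean $c$, concentrated enough that $\sigma_c:=\sum_j\omega_j(j-c)^2<1$. Then
$$Q(u-cz)^2+z^2=\sum_{j=-2}^2\omega_j(u-jz)^2+(1-\sigma_c)z^2 .$$
Embed the plane in $\mathbb R^6$ using a small fixed multiple of the coordinates $u-jz$ and $z$, and add the subspace constraint to $h$. All three proximal functions become diagonal, and the iterates are the same. Only the absolute constants change.

## C The SFO Complexity of SVRAMD

**Proof of Theorem 3.** For the upper bound, take
$$K=\lceil n/b\rceil,\qquad W=1+\log(MK)+\rho K,\qquad\alpha=\frac1L\Big(\frac12\wedge\frac b{2^{16}MW}\Big).$$
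Then (1) holds in every epoch. By (3), $T=O\big((1+\frac1{\alpha K\mu})\log\frac1\epsilon\big)$ epochs suffice. Since $n\le bK\le2n$, their cost is
$$O\Big(\Big(n+\frac b{\alpha\mu}\Big)\log\frac1\epsilon\Big)=O\Big(\big(n+\kappa(b+W)\big)\log\frac1\epsilon\Big),$$
and $W=O(1+\log n+\rho n/b)$.

For the lower bounds, let $(\alpha,K,T)$ give the guarantee of Definition 1. Then $T\ge1$, so the cost is at least $n$. We test the guarantee on two one-dimensional problems with $h=0$ and $\psi_k=x^2/2$.

The problem $f_i=Lx^2/2$ forces $\alpha\le2/L$, and hence $\alpha\mu\le\frac12$. The problem $f_i=\mu x^2/2$ then forces
$$\epsilon\ge(1-\alpha\mu)^{2KT}\ge e^{-4\alpha\mu KT}.$$
Therefore
$$T(n+2bK)\ge\frac\kappa4\Big(\frac n{\alpha LK}+b\Big)\log\frac1\epsilon.\tag{18}$$
This proves the first lower bound.

Now suppose that $\rho\kappa\ge C_Mb$. If $\rho n<C_Mb$, then $\rho n/b=O(1)$, and (18) already gives the claim. Otherwise we must have $\rho\alpha LK<C_Mb$, since Theorem 2 would contradict the guarantee if (4) held. Then $n/(\alpha LK)\ge\rho n/(C_Mb)$, and (18) gives the claim. ∎

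**Proof of Corollary 1.** We have $b+\rho n/b\ge\sqrt{\rho n}\ge\log n$ and $\kappa\sqrt{\rho n}\ge n$. So the terms $n$ and $\kappa\log n$ in the upper bound of Theorem 3 are absorbed.

If $\rho\kappa\ge C_Mb$, then Theorem 3 gives the matching lower bound. Otherwise $b>\rho\kappa/C_M\ge\sqrt{\rho n}/C_M$. In that case $\rho n/b=O(b)$, and the bound $\Omega(\kappa b\log\frac1\epsilon)$ suffices.

Finally, $b=n\wedge\lceil\sqrt{\rho n}\,\rceil$ gives $b+\rho n/b=\Theta(\sqrt{\rho n})$, which is the least possible order. ∎
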